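# Topological Causal Effects at All Exponents, with Unrestricted Regression Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological average treatment effect compares the mean persistence silhouettes of two potential outcomes. Existing weak convergence results for its doubly robust estimator fix the weight exponent and rely on regularity of the fitted regression curves. We remove both restrictions. After a convex correction of an arbitrary regression fit, the estimator is efficient jointly over the filtration scale and all exponents $r\in[0,\infty]$, and the multiplier bootstrap is valid. The only added condition on the diagrams is $\int_0^\infty \mathbb P\{\log\log(eN)>u^2\}^{1/2}du<\infty$, where $N$ is the number of points in a diagram. This tail condition cannot be weakened. For randomized experiments we also determine the minimax rate, up to universal constants, for every tail of $N$ and every range $[0,R]$ of exponents.

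## 1 Introduction

An intervention can change the shape of an outcome, for example by creating loops in a molecule or merging regions in an image. Kim and Lee (2026) measure such changes by the topological average treatment effect (TATE), the mean difference between the power-weighted silhouettes of two potential persistence diagrams. Their main result, Theorem 5.2, states that the augmented inverse-probability-weighted (AIPW) estimator of this curve converges weakly to a Gaussian process. It builds on the one-sample theory of Chazal et al. (2014) and on the functional AIPW analysis of Testa et al. (2025).

As stated, that theorem needs stronger hypotheses; Examples 5.1 and 5.2 below are counterexamples. The strongest valid version we know is Theorem 4 of Souto and Diamantis (2026), which also covers the bootstrap. It fixes the exponent, assumes nuisance rates that are uniform in the scale, and requires every fitted regression curve to be Lipschitz with a common deterministic constant. General results for function-valued parameters likewise impose entropy conditions on the estimated nuisance functions (Belloni et al., 2017, 2018).

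Both restrictions matter in practice. A flexible learner trained separately at each scale need not return regular curves. Also, Kim and Lee (2026, Remark 1) suggest choosing the exponent from the data, and a fixed-exponent theorem does not cover a choice made by inspecting the estimates.

**Illustrative example.** Suppose the control diagram is the single bar $(1/8,3/8)$. Suppose the treated diagram has one bar $(0,1/2)$ and eight copies of $(5/8,7/8)$. At scale $t=1/4$, the effect with exponent $r$ is $\frac14\cdot\frac{2^r}{2^r+8}-\frac18$. It is negative for $r<3$ and positive for $r>3$. An analyst who looks at several exponents therefore needs a band for the whole surface in $(t,r)$.

**Contributions.** We obtain three results, under the uniform consistency and product-rate conditions.

First, we construct a corrected AIPW estimator that needs no regularity of the fitted regressions. If the propensity score is estimated at rate $n^{-1/4}$, it is efficient over every bounded Donsker class of summaries. Under an $L_1$ entropy condition, which silhouettes satisfy, the product rate may be split between the two nuisances in any way (Theorem 5.1).

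Second, we prove weak convergence jointly over all scales and all $r\in[0,\infty]$, for the effect, its slope, and the effect on the weighted rank function. We identify the sharp tail condition on diagram size for this to hold (Theorem 5.2).

Third, we find the minimax rate in randomized experiments on both sides of that condition (Theorem 5.3). For diagrams with at most $N_0$ points and exponents in $[0,R]$, it is
$$
\min\Big\{1,\ \sqrt{\log(2+\min\{R,\log N_0\})/n}\Big\}.
$$

## 2 Preliminaries: Silhouettes Across Exponents

**Diagrams.** Fix a homology degree. A diagram $\mathcal D$ is a finite multiset of bars $p=(a_p,b_p)$ with lifetimes $\ell_p=b_p-a_p>0$. As in Chazal et al. (2014), all bars lie in a fixed bounded interval, which we rescale to $[0,1]$. Put
$$
N=\max\{1,|\mathcal D|\},\qquad U=\sqrt{\log\log(eN)}.
$$

**Weighted summaries.** For $0\le r<\infty$ let $\nu_r=\sum_p\ell_p^r\delta_p/\sum_p\ell_p^r$. Let $\nu_\infty$ be its limit, the uniform distribution on the longest bars. Set $\nu_r=0$ for the empty diagram. With $\Lambda_p(t)=\max\{0,\min(t-a_p,b_p-t)\}$, the silhouette is
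$$
\phi(t,r;\mathcal D)=\int\Lambda_p(t)\,d\nu_r(p).
$$
It is 1-Lipschitz in $t$. For $R\in[0,\infty]$, let $\mathcal S_R$ be the class of maps $\mathcal D\mapsto\phi(t,r;\mathcal D)$ with $t\in[0,1]$ and $r\in[0,R]$.

We also use a larger class $\mathcal W\supset\mathcal S_\infty$. It consists of the maps $\mathcal D\mapsto\nu_r(g)$, where $r\in[0,\infty]$ and $g$ is one of the test functions
$$
\Lambda_p(t),\quad \mathbf 1\{a_p\le t<\tfrac{a_p+b_p}2\},\quad \mathbf 1\{\tfrac{a_p+b_p}2\le t<b_p\},\quad \mathbf 1\{a_p\le s,\ t<b_p\},\qquad s,t\in[0,1].
\tag{1}
$$
The second summary minus the third is the right derivative $\partial_t^+\phi(t,r)$. The fourth is the normalized weighted rank function.

**Lemma 2.1 (Dependence on the exponent).** *Let $M(r)=\log\sum_p(\ell_p/\ell_{\max})^r$, with $M=0$ for the empty diagram.*

*(i) $M$ extends to a continuous nonincreasing map from $[0,\infty]$ to $[0,\log N]$. For $r\le r'$ and $0\le g\le1$,*
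$$
|\nu_r(g)-\nu_{r'}(g)|\le M(r)-M(r').
$$

*(ii) For every $t$, the map $r\mapsto\phi(t,r;\mathcal D)+r$ is nondecreasing on $[0,\infty)$.*

## 3 Framework

We observe independent copies of $Z=(X,A,\mathcal D)\sim\mathbb P$, with covariates $X$ and a binary treatment $A$. The potential diagrams satisfy $\mathcal D=\mathcal D^A$, and each $\mathcal D^a$ is independent of $A$ given $X$. The propensity score $\pi(x)=\mathbb P(A=1\mid X=x)$ lies in $(0,1)$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$.

Let $\mathcal F$ be a class of measurable $[0,1]$-valued summaries of the diagram. We assume that every member is a pointwise limit of members of a countable subclass $\mathcal F_0$. This holds for $\mathcal S_R$ and $\mathcal W$. The target is
$$
\psi(f)=\mathbb E\{f(\mathcal D^1)-f(\mathcal D^0)\},\qquad f\in\mathcal F.
$$
The TATE is the case $\mathcal F=\{\phi(t,r;\cdot):t\in[0,1]\}$ for one fixed $r$.

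Let $\mu_a(f,x)=\mathbb E\{f(\mathcal D)\mid X=x,A=a\}$, computed from a regular conditional law so that it is linear in $f$. Then $\psi(f)=\mathbb P\varphi(f)$, where $\varphi=\varphi_1-\varphi_0$ and
$$
\varphi_a(f)=\mu_a(f,X)+\frac{\mathbf 1(A=a)}{\pi_a(X)}\{f(\mathcal D)-\mu_a(f,X)\}.
$$
The centered function $\varphi(f)-\psi(f)$ is the efficient influence function (Hahn, 1998).

## 4 Estimation

We use a training sample and an independent evaluation sample $Z_1,\dots,Z_n$, both of even size $n$. Let $\mathbb P'$ and $\mathbb P''$ be the empirical laws of the two halves of the training sample, and $\mathbb P_n$ that of the evaluation sample. For $v\in\mathbb R^n$ put $\|v\|_n^2=n^{-1}\sum_iv_i^2$.

The training sample supplies an estimate $\hat\pi$ with values in $[\kappa,1-\kappa]$, for a known $\kappa>0$. It also supplies estimates $\hat\mu_a(f,\cdot)$ for $f\in\mathcal F_0$, which we clip to $[0,1]$. The fits for different $f$ need not be related in any way. Fix $q\in\{1,2\}$; for silhouettes we take $q=1$.

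**Step 1: anchors.** Let $H$ be the least integer $H\ge\log n$ for which some $S\subset\mathcal F_0$ satisfies
$$
|S|\le e^H,\qquad \sup_{f\in\mathcal F}\min_{s\in S}\mathbb P'|f-s|^q\le H/n.
\tag{2}
$$
The value $H=n$ always qualifies. Choose such a set $S$, and let $\Pi f\in S$ attain the minimum.

**Step 2: distances.** For $s,s'\in S$ set
$$
\rho(s,s')^2=27\kappa^{-1}\{\mathbb P''(s-s')^2+H/n\}.
$$

**Step 3: correction.** Define $\Delta(v)=\min\{\|v-w\|_n:\sum_i|w_i|\le4H\}$, and write $\hat\mu_{a,s}=(\hat\mu_a(s,X_i))_{i\le n}$. For each arm $a$, let $(\tilde\mu_{a,s})_{s\in S}$ solve the convex program
$$
\min_{m_s\in[0,1]^n,\ s\in S}\ \max_{s\in S}\Delta(m_s-\hat\mu_{a,s})
\quad\text{subject to}\quad
\|m_s-m_{s'}\|_n\le\rho(s,s')\ \text{ for all }s,s'\in S.
\tag{3}
$$
The feasible set is compact and nonempty. Ties in Steps 1 and 3 are broken by a fixed measurable rule.

**Step 4: augmentation.** Put
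$$
\hat\varphi_{a,i}(f)=\tilde\mu_{a,\Pi f,i}+\frac{\mathbf 1(A_i=a)}{\hat\pi_a(X_i)}\{f(\mathcal D_i)-\tilde\mu_{a,\Pi f,i}\},
\qquad \hat\varphi_i=\hat\varphi_{1,i}-\hat\varphi_{0,i}.
$$
With independent standard normal $\xi_i$, the estimator and its bootstrap process are
$$
\hat\psi(f)=\frac1n\sum_i\hat\varphi_i(f),\qquad
\hat{\mathbb G}_n(f)=\frac1{\sqrt n}\sum_i\xi_i\{\hat\varphi_i(f)-\hat\psi(f)\}.
$$

Conditional expectation contracts $L_2$ distances, so the true regressions are no more complex than the summaries themselves. The constraint in (3) imposes this property on the fit. The loss $\Delta$ ignores errors at about $H$ sample points for each anchor. This is needed because, among $e^H$ fits with small population error, some may be badly wrong at that many sample points.

**Remark 1 (Related ideas).** Westling et al. (2020) correct a curve estimate by projecting it onto a shape constraint. Discarding a number of observations that matches the entropy is a device from robust mean estimation (Lugosi and Mendelson, 2021; Bartl and Mendelson, 2025). The balance in (2), between radius $n^{-1/2}$ and entropy $n^{1/2}$, goes back to Giné and Zinn (1984).

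## 5 Inference

Write $\|\cdot\|_{\mathcal F}$ for the supremum over $\mathcal F$, and define the errors of the uncorrected fits by
$$
\delta_\pi=\|\hat\pi-\pi\|_{\mathbb P,2},\qquad
\delta_\mu=\max_a\sup_{f\in\mathcal F_0}\|\hat\mu_a(f,\cdot)-\mu_a(f,\cdot)\|_{\mathbb P,2}.
$$
We make four assumptions.

- **(B1)** *Bounded weights:* $\kappa\le\hat\pi\le1-\kappa$.
- **(B2)** *Sample splitting:* $\hat\pi$ and $\hat\mu_a$ depend only on the training sample.
- **(B3)** *Consistency:* $\delta_\pi+\delta_\mu=o_{\mathbb P}(1)$.
- **(B4)** *Product rate:* $\delta_\pi\delta_\mu=o_{\mathbb P}(n^{-1/2})$.

Conditions (B1) and (B3) force $\kappa\le\pi\le1-\kappa$ almost surely. For a fixed exponent, (B1)–(B4) are the nuisance conditions of Souto and Diamantis (2026) with their Lipschitz requirement deleted. They correspond to (A1)–(A4) of Kim and Lee (2026), with rates uniform in $t$. We have no counterpart of their (A5), supremum-norm consistency, or (A5′), a Lipschitz modulus for $\hat\mu_a$.

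The next two examples concern the uncorrected AIPW estimator. In both, $\pi\equiv1/2$ and all units have the same diagram, so $\psi=0$ and $\varphi=0$. We also take $\hat\mu_0=\mu_0$.

**Example 5.1 (Pointwise rates do not suffice).** For large $n$, let $\epsilon_n=n^{-1/8}$, $\hat\pi=1/2+\epsilon_n$ and $\hat\mu_1=\mu_1+\Lambda_{(0,2\epsilon_n)}$. At each fixed $t$ the regression error is eventually zero, and (A1)–(A5) and (A5′) all hold. At $t=\epsilon_n$, however, the estimate is $\epsilon_n(1-\mathbb P_nA/\hat\pi)=\{2+o_{\mathbb P}(1)\}n^{-1/4}$.

**Example 5.2 (Uniform rates do not suffice without a correction).** Let $\hat\pi=\pi$, let $X$ be uniform on $[0,1]$, and let $\varrho_j$ be the Rademacher functions. Take unit-height bumps $c_j$ with disjoint supports, and put
$$
\hat\mu_1(t,x)=\mu_1(t,x)+n^{-1/4}\sum_{j\ge1}c_j(t)\varrho_j(x).
$$
Then (B1)–(B4) and (A5) hold. Almost surely, some $j$ has $\varrho_j(X_i)=1-2A_i$ for all $i\le n$. At the peak of that bump the estimate equals $n^{-1/4}$.

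In both cases the $\sqrt n$-scaled error diverges. The gap in the proof of Kim and Lee (2026) is that it controls the modulus of continuity of the estimator before scaling by $\sqrt n$. The correction in Section 4 removes the failure in Example 5.2.

Below, $\mathcal N$ and $\mathcal N_{[\,]}$ denote covering and bracketing numbers.

**Theorem 5.1.** *Assume (B1)–(B4), and let $\mathcal F$ be $\mathbb P$-Donsker. Suppose that either*

*(a) $q=1$ and $\log\mathcal N(\epsilon,\mathcal F,L_1(\mathbb P))=o(1/\epsilon)$ as $\epsilon\to0$, or*

*(b) $q=2$ and $\delta_\pi=O_{\mathbb P}(n^{-1/4})$.*

*Then*
$$
\|\hat\psi-\mathbb P_n\varphi\|_{\mathcal F}=o_{\mathbb P}(n^{-1/2}),\qquad
\sqrt n(\hat\psi-\psi)\rightsquigarrow\mathbb G\ \text{ in }\ell^\infty(\mathcal F),
$$
*where $\mathbb G$ is a tight centered Gaussian process with covariance $\operatorname{cov}\{\varphi(f),\varphi(f')\}$. Moreover, $\hat{\mathbb G}_n\rightsquigarrow\mathbb G$ conditionally on the data, in probability.*

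The Donsker hypothesis concerns only the fixed summaries, and it cannot be dropped. Without covariates and with $\pi=1/2$, we have $f=\mu_A(f)+(2A-1)\{\varphi(f)-\psi(f)\}/2$, so the conclusion implies the hypothesis. Exchanging the two samples and averaging gives the same expansion over all $2n$ observations.

Our main result applies this theorem to silhouettes.

**Theorem 5.2.** *Take $q=1$. Under (B1)–(B4), all conclusions of Theorem 5.1 hold in each of the following two cases.*

*(i) $\mathcal F\subseteq\mathcal S_R$ for some $R<\infty$, and the law of the diagrams is arbitrary.*

*(ii) $\mathcal F\subseteq\mathcal W$, and*
$$
\int_0^\infty\mathbb P\{\log\log(eN)>u^2\}^{1/2}\,du<\infty.
\tag{T}
$$

*Condition (T) is sharp. Let $\bar F:[0,\infty)\to[0,1]$ be nonincreasing with $\int_0^\infty\bar F^{1/2}=\infty$. Then there is a law with no covariates, $\pi=1/2$, and $\mathbb P(U>u)\le\bar F(u)$ for all $u$, for which the Gaussian process $\mathbb G$ has no bounded version on $\mathcal S_\infty$.*

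Part (i) already covers the TATE at a fixed exponent, with an unrestricted learner. Condition (T) holds whenever $\mathbb E\{\log\log(eN)\}^{1+\epsilon}<\infty$ for some $\epsilon>0$.

We next quantify the cost of uniformity in $r$. For nonincreasing $\bar F:[0,\infty)\to[0,1]$, let $\mathcal P(\bar F)$ be the set of laws with $\pi\equiv1/2$ and $\mathbb P(U>u)\le\bar F(u)$ for all $u\ge0$. Let
$$
\mathfrak R_n=\inf_{\check\psi}\sup_{\mathbb P\in\mathcal P(\bar F)}\mathbb E\|\check\psi-\psi\|_{\mathcal S_R},
$$
where the infimum is over all estimators based on $n$ observations.

**Theorem 5.3.** *Let $R\in[0,\infty]$, $u_R=\sqrt{\log(2+R)}$ and $\bar F_R(u)=\bar F(u)\mathbf 1(u<u_R)$. Up to universal constant factors,*
$$
\mathfrak R_n\asymp\frac1{\sqrt n}+\inf_{u\ge0}\Big\{\frac1{\sqrt n}\int_0^u\bar F_R(x)^{1/2}\,dx+\bar F_R(u)\Big\}.
$$
*In particular, for $R=\infty$, we have $\mathfrak R_n=O(n^{-1/2})$ if and only if $\int_0^\infty\bar F^{1/2}<\infty$.*

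Taking $\bar F(u)=\mathbf 1\{u^2<\log\log(eN_0)\}$ gives the rate in the introduction. For $R=\infty$ and $\bar F(u)=\min(1,u^{-2c})$, the rate is $n^{-c/(1+c)}$ when $0<c<1$ and $n^{-1/2}\log n$ when $c=1$.

Finally, we obtain bands and a test that remain valid after the exponent is selected.

**Corollary 5.4.** *In the setting of Theorem 5.1 or Theorem 5.2(i)–(ii), suppose $\operatorname{var}\varphi(f)>0$ for some $f\in\mathcal F$. For $\alpha\in(0,1)$, let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\|\hat{\mathbb G}_n\|_{\mathcal F}$. Then*
$$
\mathbb P\big\{|\hat\psi(f)-\psi(f)|\le\hat c/\sqrt n\ \text{ for all }f\in\mathcal F\big\}\to1-\alpha.
$$
*For $\mathcal F=\mathcal S_\infty$, the band therefore covers the effect curve at any data-dependent exponent with asymptotic probability at least $1-\alpha$. The test that rejects when $\sqrt n\|\hat\psi\|_{\mathcal F}>\hat c$ has asymptotic size $\alpha$ when $\psi\equiv0$, and is consistent against every fixed alternative.*

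## 6 Discussion

Simultaneous inference over the exponent costs little: the worst-case error grows by a factor of order at most $\sqrt{\log\log N_0}$. Regularity of the fitted curves can be imposed after fitting, without changing the product-rate condition.

We have assumed bounded bars and strong overlap, and Theorem 5.3 treats only randomized experiments. For the classes in Section 2, Lemma B.3 applied to $\mathbb P'$ shows that program (3) has size polynomial in $n$ and in the logarithm of the largest training diagram size. We have not studied it numerically. We also do not know whether the condition $\delta_\pi=O_{\mathbb P}(n^{-1/4})$ in Theorem 5.1(b) can be removed for general Donsker classes. It is not needed in Theorem 5.2.

# Appendix

## A Standard Tools

We abbreviate Ledoux and Talagrand (1991) as LT, and van der Vaart and Wellner (1996) as VW. The $\xi_i$ are standard normal and independent of everything else. Outer probability is used where needed.

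**(E1) Symmetrization and contraction** (LT, Sections 4.2 and 6.1). For independent bounded processes $W_i$ and a supremum norm, $\mathbb E\|\sum(W_i-\mathbb EW_i)\|\le3\,\mathbb E\|\sum\xi_iW_i\|$. For fixed vectors $w_i$ and scalars $|c_i|\le c$, $\mathbb E\|\sum\xi_ic_iw_i\|\le c\,\mathbb E\|\sum\xi_iw_i\|$.

**(E2) Gaussian inequalities** (LT, Chapters 1 and 3). Of two centered Gaussian vectors, the one whose increments all have larger variance has the larger expected maximum (Sudakov–Fernique). If $\Gamma_1,\dots,\Gamma_k$ are $\beta$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_j\Gamma_j\le\max_j\mathbb E\Gamma_j+\beta\sqrt{2\log k}$. An almost surely bounded Gaussian sequence has an integrable supremum.

**(E3) Bounded Donsker classes** (VW, Sections 2.3, 2.9 and 2.10; LT, Corollary 3.19). Let $\mathcal F$ be uniformly bounded and Donsker. Then it is totally bounded in $L_2(\mathbb P)$, with $\log\mathcal N(\epsilon,\mathcal F,L_2(\mathbb P))=o(\epsilon^{-2})$. With $\mathcal F_\epsilon=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|_{\mathbb P,2}<\epsilon\}$ for $\epsilon>0$, the modulus
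$$
\omega_n(\epsilon)=\mathbb E\sup_{h\in\mathcal F_\epsilon}\Big|n^{-1/2}\sum_{i\le n}\xi_ih(\mathcal D_i)\Big|
$$
satisfies $\lim_{\epsilon\to0}\limsup_n\omega_n(\epsilon)=0$. The classes $\{|f-f'|^q:f,f'\in\mathcal F\}$, $q=1,2$, are Donsker. The centered Gaussian multiplier process converges conditionally, in probability, to the limit of the empirical process.

**(E4) Bracketing** (VW, Theorems 2.5.6 and 2.14.2). For a class bounded by one, let $J=\int_0^1\{1+\log\mathcal N_{[\,]}(\epsilon,\mathcal F,L_2(\mathbb P))\}^{1/2}d\epsilon$. If $J<\infty$, the class is Donsker and $\mathbb E\|\mathbb P_n-\mathbb P\|_{\mathcal F}\le CJ/\sqrt n$ for a universal $C$.

**(E5) Chernoff bounds.** If $T$ is a sum of independent variables in $[0,b]$ and $x>0$, then each of the inequalities
$$
T\le2\,\mathbb ET+bx,\qquad \mathbb ET\le2T+2bx
$$
fails with probability at most $e^{-x}$. Both follow from $\mathbb Ee^{\pm T/b}\le\exp\{(e^{\pm1}-1)\mathbb ET/b\}$.

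## B Proofs

### B.1 Proof of Lemma 2.1

Both claims are trivial for the empty diagram. Otherwise, each term $(\ell_p/\ell_{\max})^r$ is continuous and nonincreasing on $[0,\infty]$, and one term equals one. This gives the properties of $M$. It also gives $\nu_r\ge e^{-\{M(r)-M(r')\}}\nu_{r'}$ for $r\le r'$. The total variation distance between the two measures is therefore at most $1-e^{-\{M(r)-M(r')\}}\le M(r)-M(r')$, which proves (i).

For (ii), differentiate:
$$
\partial_r\phi=\nu_r(\Lambda\log\ell)-\nu_r(\Lambda)\,\nu_r(\log\ell)\ge\nu_r(\Lambda\log\ell)\ge-1.
$$
The inequalities use $\ell\le1$ and $0\le\Lambda\le\ell/2$. ∎

### B.2 Proof of Theorem 5.1

In this subsection $C$ depends only on $\kappa$. We first show that there are few anchors and that they approximate the class well.

**Lemma B.1.** *We have $H=o_{\mathbb P}(\sqrt n)$ and $\sup_f\mathbb P|f-\Pi f|^q=o_{\mathbb P}(n^{-1/2})$.*

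*Proof.* The class $\mathcal K=\{|f-f'|^q\}$ is Donsker and contains zero. Its members satisfy $\mathbb Pk^2\le\mathbb Pk$. Asymptotic equicontinuity gives
$$
\sup\{|(\mathbb P'-\mathbb P)k|:k\in\mathcal K,\ \mathbb Pk\le n^{-1/4}\}=o_{\mathbb P}(n^{-1/2}).
\tag{4}
$$
Also $\log\mathcal N(\epsilon,\mathcal F,L_q(\mathbb P))=o(\epsilon^{-q})$, by assumption when $q=1$ and by (E3) when $q=2$.

Fix $\eta>0$. There is thus a deterministic $S_n\subset\mathcal F_0$ with $\log|S_n|=o(\sqrt n)$ and $\sup_f\min_{s\in S_n}\mathbb P|f-s|^q\le\eta n^{-1/2}$. By (4), with probability tending to one, $S_n$ satisfies (2) with $\lceil2\eta\sqrt n\rceil$ in place of $H$. Hence $H=o_{\mathbb P}(\sqrt n)$.

Next, $\sup_f\mathbb P|f-\Pi f|^q\le H/n+\|\mathbb P'-\mathbb P\|_{\mathcal K}=O_{\mathbb P}(n^{-1/2})$. So with probability tending to one, all the functions $|f-\Pi f|^q$ lie in the set in (4). This improves the bound to $H/n+o_{\mathbb P}(n^{-1/2})$. ∎

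Now fix an arm $a$ and drop it from the notation. Write $\mu_f=\mu_a(f,\cdot)$, and identify it with its vector of values at $X_1,\dots,X_n$. Put $e_s=\tilde\mu_s-\mu_s$ for $s\in S$.

**Lemma B.2.** *There is an event $E_n$, determined by the training sample and $X_1,\dots,X_n$, with $\mathbb P(E_n)\ge1-3/n$, on which the following hold for all $s,s'\in S$:*

*(i) $\|e_s-e_{s'}\|_n\le2\rho(s,s')$;*

*(ii) $e_s=y_s+w_s$, where $\|y_s\|_n\le4\delta_\mu$ and $\sum_i|w_{s,i}|\le8H$.*

*Proof.* We first show that the true regressions are feasible in (3). Condition on the first training half, which fixes $S$ and $H$. Jensen's inequality gives $\mathbb P(\mu_s-\mu_{s'})^2\le\kappa^{-1}\mathbb P(s-s')^2$. Apply (E5) with $x=3H$, and take a union bound over at most $e^{2H}$ pairs. With probability at least $1-2e^{-H}$, all pairs satisfy
$$
\mathbb P(s-s')^2\le2\,\mathbb P''(s-s')^2+12H/n,\qquad
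\|\mu_s-\mu_{s'}\|_n^2\le2\kappa^{-1}\mathbb P(s-s')^2+3H/n.
$$
Together these give $\|\mu_s-\mu_{s'}\|_n\le\rho(s,s')$. Since $(\tilde\mu_s)$ is also feasible, (i) follows.

We next bound the objective at the true regressions. Condition on the whole training sample and put $v_s=\hat\mu_s-\mu_s\in[-1,1]^n$. If $\delta_\mu=0$, then $v_s=0$ almost surely. Otherwise let $b=n\delta_\mu^2/H$. By (E5) with $x=2H$, with probability at least $1-e^{-H}$,
$$
\sum_i\min(v_{s,i}^2,b)\le2n\delta_\mu^2+2Hb=4n\delta_\mu^2\qquad\text{for all }s\in S.
$$
On this event at most $4H$ coordinates of $v_s$ have $v_{s,i}^2>b$, so their absolute values sum to at most $4H$. The remaining coordinates form a vector of $\|\cdot\|_n$-norm at most $2\delta_\mu$. Hence $\max_s\Delta(v_s)\le2\delta_\mu$.

By optimality, $\max_s\Delta(\tilde\mu_s-\hat\mu_s)\le2\delta_\mu$ as well. Adding the two decompositions proves (ii). Finally, $e^{-H}\le1/n$. ∎

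*Proof of Theorem 5.1.* Let $I=\mathbf 1(A=a)$, and put
$$
\zeta=1-\frac I{\pi_a(X)},\qquad \chi=I\Big\{\frac1{\hat\pi_a(X)}-\frac1{\pi_a(X)}\Big\}.
$$
Then $|\zeta|,|\chi|\le1/\kappa$, $\mathbb E(\zeta\mid X)=0$ and $\|\chi\|_{\mathbb P,2}\le\delta_\pi/\kappa^2$. At each evaluation point,
$$
\hat\varphi_a(f)-\varphi_a(f)=(\zeta-\chi)\,e_{\Pi f}+(\zeta-\chi)\,\mu_{\Pi f-f}+\chi\,(f-\mu_f).
\tag{5}
$$
For each term $T$ on the right, we show that both $n^{-1/2}\sum_iT_i$ and $n^{-1/2}\sum_i\xi_iT_i$ are $o_{\mathbb P}(1)$, uniformly in $f$.

Fix $\epsilon>0$ and a deterministic partition of $\mathcal F$ into $k$ cells of $L_2(\mathbb P)$-diameter less than $\epsilon$. Since $\mu_h(X)=\mathbb E\{Ih(\mathcal D)/\pi_a(X)\mid X\}$, Jensen's inequality and (E1) give
$$
\mathbb E\sup_{h\in\mathcal F_\epsilon}\Big|n^{-1/2}\sum_i\xi_i\mu_h(X_i)\Big|\le\kappa^{-1}\omega_n(\epsilon).
\tag{6}
$$

**First term.** Condition on the training sample and $X_1,\dots,X_n$, and work on $E_n$. The vectors $e_s$ are then fixed, because (3) uses no evaluation treatments or outcomes. Put $\Gamma_s=n^{-1/2}\sum_i\xi_ie_{s,i}$. Since $|e_{s,i}|\le1$, Lemma B.2(ii) gives
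$$
\max_s\|e_s\|_n^2\le\max_s n^{-1}\sum_i|e_{s,i}|\le\beta^2,\qquad \beta^2:=4\delta_\mu+8H/n.
$$
Let $\mathcal D_j''$ be the diagrams in the second training half. With independent standard normals $\xi''_j$ and $\xi'_s$, define
$$
\Gamma_s''=(n/2)^{-1/2}\sum_j\xi_j''s(\mathcal D_j'')+\sqrt{H/n}\,\xi'_s.
$$
By Lemma B.2(i), $\mathbb E_\xi(\Gamma_s-\Gamma_{s'})^2\le108\kappa^{-1}\,\mathbb E_\xi(\Gamma''_s-\Gamma''_{s'})^2$. For every cell $B$ that meets $S$, the Sudakov–Fernique inequality therefore gives
$$
\mathbb E_\xi\max_{s\in B\cap S}(\pm\Gamma_s)\le C\big\{\Omega_n(\epsilon)+\sqrt{H/n}\,\sqrt{2H}\big\}.
$$
Here $\Omega_n(\epsilon)=\mathbb E_\xi\sup_{h\in\mathcal F_\epsilon}|(n/2)^{-1/2}\sum_j\xi''_jh(\mathcal D''_j)|$, which has mean $\omega_{n/2}(\epsilon)$. There are at most $2k$ such maxima, each $\beta$-Lipschitz in $\xi$. By (E2),
$$
\mathbb E_\xi\max_{s\in S}|\Gamma_s|\le C\{\Omega_n(\epsilon)+H/\sqrt n\}+\beta\sqrt{2\log(2k)}.
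$$
The left side does not depend on $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. By Lemma B.1, (B3) and (E3), we obtain $\mathbb E_\xi\max_s|\Gamma_s|=o_{\mathbb P}(1)$.

Contraction now gives $\max_s|n^{-1/2}\sum_i\xi_i(\zeta_i-\chi_i)e_{s,i}|=o_{\mathbb P}(1)$. The $\zeta_i$ are conditionally independent and centered, so (E1) also gives $\max_s|n^{-1/2}\sum_i\zeta_ie_{s,i}|=o_{\mathbb P}(1)$. For the remaining piece, Lemma B.2(ii) yields
$$
\max_s\Big|n^{-1/2}\sum_i\chi_ie_{s,i}\Big|\le4\sqrt n\,\|\chi\|_n\delta_\mu+\frac{8H}{\kappa\sqrt n}.
$$
Given the training sample, $\|\chi\|_n$ has mean at most $\delta_\pi/\kappa^2$. The right side is thus $o_{\mathbb P}(1)$ by (B4) and Lemma B.1.

**Second term.** Condition on the training sample. By Lemma B.1, with probability tending to one, $h=\Pi f-f$ belongs to $\mathcal F_\epsilon$ for every $f$. By (E1) and (6), the centered empirical process and the multiplier process indexed by $\{(\zeta-\chi)\mu_h:h\in\mathcal F_\epsilon\}$ both have expected supremum at most $C\omega_n(\epsilon)$.

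It remains to bound the mean $\mathbb P\{(\zeta-\chi)\mu_h\}=-\mathbb P(\chi h)$. In case (a) its absolute value is at most $\kappa^{-1}\mathbb P|h|$. In case (b) it is at most $\kappa^{-2}\delta_\pi\|h\|_{\mathbb P,2}$. By Lemma B.1, each bound is $o_{\mathbb P}(n^{-1/2})$ uniformly in $f$.

**Third term.** Given the training sample, $\chi(f-\mu_f)$ has mean zero and $L_2(\mathbb P)$-norm at most $C\delta_\pi$. Choose one representative in each cell, and apply (E1) and (6) to the differences from the representatives. Both processes then have expected supremum at most $C\{k\delta_\pi+\omega_n(\epsilon)\}$.

Letting $n\to\infty$ and then $\epsilon\to0$ settles the second and third terms.

**Conclusion.** Summing (5) over $i$ and taking the difference of the arms gives $\|\hat\psi-\mathbb P_n\varphi\|_{\mathcal F}=o_{\mathbb P}(n^{-1/2})$. The map $\varphi$ is linear in $f$, so (E1) and (6) imply
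$$
\mathbb E\sup_{h\in\mathcal F_\epsilon}\sqrt n\,|(\mathbb P_n-\mathbb P)\varphi(h)|\le C\omega_n(\epsilon).
$$
Together with total boundedness and the finite-dimensional central limit theorem, this shows that $\{\varphi(f):f\in\mathcal F\}$ is Donsker. Weak convergence of $\sqrt n(\hat\psi-\psi)$ follows.

For the bootstrap, write $\varphi(f;Z_i)$ for the value of $\varphi(f)$ at $Z_i$. Then
$$
\hat{\mathbb G}_n(f)-\frac1{\sqrt n}\sum_i\xi_i\{\varphi(f;Z_i)-\psi(f)\}
=\frac1{\sqrt n}\sum_i\xi_i\{\hat\varphi_i(f)-\varphi(f;Z_i)\}-\frac{\hat\psi(f)-\psi(f)}{\sqrt n}\sum_i\xi_i .
$$
The right side is uniformly $o_{\mathbb P}(1)$ under the joint law of the data and multipliers. By Markov's inequality it is also negligible conditionally on the data, in probability. The multiplier theorem in (E3) completes the proof. ∎

### B.3 Proof of Theorem 5.2

For $0<\epsilon\le1$ let $Q(\epsilon)=\inf\{u\ge0:\mathbb P(U>u)\le\epsilon^2\}$. Since $Q(\epsilon)>x$ exactly when $\mathbb P(U>x)>\epsilon^2$, Fubini's theorem gives
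$$
\int_0^1\min\{Q(\epsilon),u\}\,d\epsilon=\int_0^u\mathbb P(U>x)^{1/2}dx,\qquad0\le u\le\infty.
\tag{7}
$$

**Lemma B.3.** *For every law $\mathbb P$, every $0<\epsilon\le1$, and a universal constant $C$,*
$$
\log\mathcal N_{[\,]}(5\epsilon^2,\mathcal W,L_1(\mathbb P))\le Q(\epsilon)^2+C\log(2/\epsilon),
$$
$$
\log\mathcal N_{[\,]}(5\epsilon^2,\mathcal S_R,L_1(\mathbb P))\le u_R^2+C\log(2/\epsilon).
$$
*The same bounds hold for $L_2(\mathbb P)$ brackets of size $\sqrt5\,\epsilon$.*

*Proof.* Put $\eta=\epsilon^2$ and $Q=Q(\epsilon)$. The function $r\mapsto\mathbb E\{M(r)\mathbf 1(U\le Q)\}$ is continuous and nonincreasing on $[0,\infty]$, with values in $[0,e^{Q^2}]$. Divide $[0,\infty]$ into at most $\lceil e^{Q^2}/\eta\rceil$ intervals $[r_j,r_{j+1}]$, on each of which it falls by at most $\eta$. Then $O_j=\min\{1,M(r_j)-M(r_{j+1})\}$ satisfies $\mathbb EO_j\le\eta+\mathbb P(U>Q)\le2\eta$.

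Under any measure of mass at most one, the test functions (1) are covered by $C\eta^{-2}$ brackets of $L_1$ size $\eta$. For the tents this follows from Lipschitz continuity in $t$. Each other test function is a product of two half-line indicators, and quantiles give $C/\eta$ brackets for each factor.

Take such brackets $[g^-,g^+]$ under the measure $\mathbb E\nu_{r_j}$. By Lemma 2.1(i), the brackets
$$
[\nu_{r_j}(g^-)-O_j,\ \nu_{r_j}(g^+)+O_j]
$$
cover $\mathcal W$. Their $L_1(\mathbb P)$ size is at most $5\eta$, which proves the first bound.

For the second bound let $R<\infty$, and take a grid of mesh at most $\eta$ in $t$. At each grid point $t_0$, the function $r\mapsto\mathbb E\phi(t_0,r)+2r$ is continuous and increasing. Divide $[0,R]$ into at most $\lceil(2R+1)/\eta\rceil$ intervals on which it rises by at most $\eta$. On such an interval $[r',r'']$, and for $|t-t_0|\le\eta$, Lemma 2.1(ii) gives
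$$
\phi(t_0,r')-(r''-r')-\eta\le\phi(t,r)\le\phi(t_0,r'')+(r''-r')+\eta.
$$
These brackets have size at most $3\eta$, and there are at most $C(2+R)\eta^{-2}$ of them.

After clipping to $[0,1]$, the squared $L_2$ size of a bracket is at most its $L_1$ size. ∎

*Proof of (i) and (ii).* In case (i), Lemma B.3 gives a finite bracketing integral and logarithmic $L_1$ entropy. In case (ii), (T) and (7) give $\int_0^1Q<\infty$, so the bracketing integral is again finite. Since $Q$ is nonincreasing, $\epsilon Q(\epsilon)\le\int_0^\epsilon Q\to0$. The $L_1$ entropy at radius $5\epsilon^2$ is therefore $o(\epsilon^{-2})$. In both cases (E4) shows that $\mathcal F$ is Donsker, and Theorem 5.1(a) applies. ∎

The lower bounds use diagrams whose silhouettes read off the digits of the exponent. Let $\mathcal D_\circ$ be one bar of lifetime $3/20$ centered at $1/4$. Then $\phi(1/4,r;\mathcal D_\circ)=3/40$ for every $r$, and $U=0$ for this diagram.

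**Lemma B.4.** *Let $m\ge1$ and $R_m=8\cdot64^m$. There are diagrams $\mathcal D_{m,1},\dots,\mathcal D_{m,m}$, where $\mathcal D_{m,j}$ has $U^2\le6j$, with the following property. Put $h_j(r)=\phi(1/4,r;\mathcal D_{m,j})-3/40$. For every $\sigma\in\{-1,1\}^m$ there is $r_\sigma\in[0,R_m]$ such that*
$$
\sigma_jh_j(r_\sigma)\ge1/40\qquad\text{for all }j\le m.
$$

*Proof.* Fix $j$ and put $k=8^j$. For $i=0,\dots,k$, give $\mathcal D_{m,j}$ a group of $16^{k^2-i^2}$ bars of lifetime
$$
\tfrac12\cdot16^{-2k(k-i)/R_m}\in[\tfrac14,\tfrac12].
$$
Center the bars at $1/4$ for odd $i$ and at $3/4$ for even $i$. Then $N\le2\cdot16^{k^2}$. Hence $\log(eN)\le3\cdot64^j$ and $U^2\le6j$.

At exponent $r=R_mx$, the total weight of group $i$ is proportional to $16^{-(i-kx)^2}$. Define $r_\sigma$ by taking $x=\sum_{j'\le m}8^{-j'}\mathbf 1(\sigma_{j'}=1)$. Then $kx=i_0+y$, where $0\le y\le1/7$ and the integer $i_0$ is odd exactly when $\sigma_j=1$. Relative to group $i_0$, the other groups have total weight at most
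$$
\sum_{z\in\mathbb Z\setminus\{0\}}16^{-z^2+2zy}\le\sum_{z\ge1}\big(16^{-5z/7}+16^{-z}\big)<\tfrac14.
$$
So group $i_0$ carries at least $4/5$ of the mass of $\nu_{r_\sigma}$.

At $t=1/4$, tents from odd groups take values in $[1/8,1/4]$, and tents from even groups vanish. The silhouette is therefore at least $1/10$ when $\sigma_j=1$, and at most $1/20$ when $\sigma_j=-1$. ∎

We place probability on these diagrams in blocks. For $k\ge0$ let $u_k=4\cdot2^{k/2}$. Given block masses $\lambda_k\ge0$, set $p_j=2^{-k}\lambda_k$ for $2^k\le j<2^{k+1}$. Diagrams indexed by block $k$ have $U<u_k$.

Consider any law that gives probability at most $p_j$ to a diagram with index $j$, and the rest to $\mathcal D_\circ$. It satisfies $\mathbb P(U>u)\le\bar F(u)$ for all $u$, provided that
$$
\sum_{k'\ge k}\lambda_{k'}\le\bar F(u_k)\qquad\text{for all }k.
\tag{8}
$$
Subadditivity of the square root also gives
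$$
\sum_k\Big(2^k\sum_{k'\ge k}\lambda_{k'}\Big)^{1/2}\le4\sum_k(2^k\lambda_k)^{1/2}=4\sum_j\sqrt{p_j}.
\tag{9}
$$

*Proof of sharpness.* The last step below follows the Borisov–Durst theorem for subsets of a countable set (Dudley, 1999, Section 7.3).

If $\bar F$ does not tend to zero, replace it by $\min\{\bar F(u),u^{-2}\}$; the integral still diverges. Take $\lambda_k=\bar F(u_k)-\bar F(u_{k+1})$, which satisfies (8) with equality. Divergence of the integral implies $\sum_k\{2^k\bar F(u_k)\}^{1/2}=\infty$. By (9), $\sum_j\sqrt{p_j}=\infty$.

Choose $0=m_0<m_1<\cdots$ such that $J_i=\{m_{i-1}+1,\dots,m_i\}$ satisfies $\sum_{j\in J_i}\sqrt{p_j}\ge i$. For $j\in J_i$, let the treated diagram be $\mathcal D_{m_i,j}$ with probability $p_j$, and define $h_j$ from this diagram. All other treated units, and all controls, have diagram $\mathcal D_\circ$.

Restrict attention to $t=1/4$. A covariance calculation shows that, for an independent standard normal $\xi_0$, the process $\mathbb G(r)/\sqrt2+\xi_0\psi(r)$ has the law of
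$$
Y(r)=\sum_j\sqrt{p_j}\,\xi_jh_j(r).
$$
Fix $i$. Evaluate $Y$ at the exponent $r_\sigma$ from Lemma B.4 with $m=m_i$, taking $\sigma_j=\operatorname{sign}\xi_j$ on $J_i$ and $\sigma_j=1$ elsewhere. The terms outside $J_i$ have conditional mean zero given $\sigma$. Hence
$$
\mathbb EY(r_\sigma)\ge\frac{\mathbb E|\xi_1|}{40}\sum_{j\in J_i}\sqrt{p_j}\ge\frac{i\,\mathbb E|\xi_1|}{40}.
$$
The supremum of $Y$ over the countably many exponents $r_\sigma$ thus has infinite mean. Since $\psi$ is bounded, (E2) shows that $\mathbb G$ has no bounded version. ∎

### B.4 Proof of Theorem 5.3

All constants in this subsection are universal.

**Upper bound.** Use the unbiased estimator $\check\psi(f)=2\,\mathbb P_n\{(2A-1)f(\mathcal D)\}$. Multiplication by the sign $2A-1$ preserves bracketing numbers. Lemma B.3, (7) and (E4) bound the risk by
$$
Cn^{-1/2}\Big(1+\int_0^{u_R}\bar F^{1/2}\Big).
$$
This covers all $u\ge u_R$ in the infimum.

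For $u<u_R$, replace each diagram with $U>u$ by the empty diagram. This changes the risk by at most $C\bar F(u)$. The new law has tail at most $\bar F(x)\mathbf 1(x<u)$, so the same argument bounds its risk by $Cn^{-1/2}(1+\int_0^u\bar F^{1/2})$.

**Lower bound.** Laws supported on two one-bar diagrams always belong to $\mathcal P(\bar F)$. Estimating $\psi$ then includes estimating a Bernoulli mean, so $\mathfrak R_n\gtrsim n^{-1/2}$.

Put $G_k=\bar F_R(u_k)$, and let $K$ be the first $k\ge0$ with $G_k<2^k/n$. Taking $u=u_K$ shows that the right side of the theorem is at most a constant multiple of
$$
n^{-1/2}+\sum_{k<K}(2^kG_k/n)^{1/2}+2^K/n.
\tag{10}
$$
If $K=0$, we are done. Otherwise let $m=2^K-1$. Since $G_{K-1}>0$, we have $\log(2+R)>u_{K-1}^2=8(m+1)$, and hence $R\ge R_m$.

We use Assouad's method (Tsybakov, 2009, Chapter 2). Take any masses $\lambda_0,\dots,\lambda_{K-1}$ satisfying (8), and put $\tau_j=\min\{1,(8np_j)^{-1/2}\}$. For $\sigma\in\{-1,1\}^m$, let the treated diagram be $\mathcal D_{m,j}$ with probability $p_j(1+\sigma_j\tau_j)/2$. All other units have diagram $\mathcal D_\circ$. These laws lie in $\mathcal P(\bar F)$. Evaluating their effects at $(1/4,r_\sigma)$ gives
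$$
\|\psi_\sigma-\psi_{\sigma'}\|_{\mathcal S_R}\ge\frac1{40}\sum_{j:\sigma_j\ne\sigma'_j}p_j\tau_j.
$$

Suppose $\sigma$ and $\sigma'$ differ only at $j$. The squared Hellinger distance between the laws of one observation is at most
$$
p_j\big(\sqrt{1+\tau_j}-\sqrt{1-\tau_j}\big)^2\le2p_j\tau_j^2\le\frac1{4n}.
$$
The total variation distance between the laws of the samples is therefore at most $1/2$. So under a uniform prior on $\sigma$, any guess of $\sigma_j$ is wrong with probability at least $1/4$.

Given an estimator, guess the sign vector whose effect is nearest to it. The triangle inequality gives
$$
\mathfrak R_n\ge\frac1{320}\sum_jp_j\tau_j\gtrsim\sum_{k<K}\min\{\lambda_k,(2^k\lambda_k/n)^{1/2}\}.
\tag{11}
$$

We apply (11) twice. First take $\lambda_{K-1}=G_{K-1}$ and all other masses zero. Since $G_{K-1}\ge2^{K-1}/n$, we get $\mathfrak R_n\gtrsim2^K/n$.

Second, take $\lambda_k=G_k-G_{k+1}$ for $k<K-1$, and $\lambda_{K-1}=G_{K-1}$. For $x,y\ge0$ we have $\sqrt{xy}\le\min(x,\sqrt{xy})+y$. Combining this with (9) and (11) gives
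$$
\sum_{k<K}(2^kG_k/n)^{1/2}\le4\sum_{k<K}(2^k\lambda_k/n)^{1/2}\lesssim\mathfrak R_n+2^K/n\lesssim\mathfrak R_n.
$$
Every term of (10) is thus at most $C\mathfrak R_n$, which proves the rate formula.

For the last assertion, let $R=\infty$. If the integral is finite, the upper bound gives $\mathfrak R_n=O(n^{-1/2})$. If it is infinite, then $\bar F$ is everywhere positive, and for every fixed $v$ the formula gives
$$
\sqrt n\,\mathfrak R_n\gtrsim\min\Big\{\int_0^v\bar F^{1/2},\ \sqrt n\,\bar F(v)\Big\}.
$$
Letting $n\to\infty$ and then $v\to\infty$ shows that $\sqrt n\,\mathfrak R_n\to\infty$. ∎

### B.5 Proof of Corollary 5.4

The law of the supremum of a bounded separable Gaussian process has no atom, except possibly at the left endpoint of its support (Tsirelson, 1975). A tight centered Gaussian law charges every ball about zero, so for $\|\mathbb G\|_{\mathcal F}$ this endpoint is zero. There is no atom at zero, because some coordinate has positive variance. The distribution function of $\|\mathbb G\|_{\mathcal F}$ is therefore continuous.

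By Theorem 5.1, the distribution function of $\sqrt n\|\hat\psi-\psi\|_{\mathcal F}$ converges to it uniformly. So does the conditional distribution function of $\|\hat{\mathbb G}_n\|_{\mathcal F}$, in probability. This gives the stated coverage and size. If $\psi\not\equiv0$, then $\sqrt n\|\hat\psi\|_{\mathcal F}\to\infty$ in probability while $\hat c=O_{\mathbb P}(1)$, so the test is consistent. ∎
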